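# Optimal Selection of Conditional Simulators from Sampling Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a belief-state sampler for a simulator with latent states is an instance of selecting among $m$ conditional distributions that can only be sampled. Jiang (2025) gave a total-variation guarantee for this problem when one candidate is correct and a finite class of classifiers detects an $\alpha$ fraction of the error. We determine the optimal cost under those assumptions. For a class of VC dimension $d$, accuracy $\epsilon$ and confidence $1-\delta$, it is $\Theta(\log(m/\delta)/(\alpha\epsilon)^2)$ real samples and $\Theta(md\log(1/\delta)/(\alpha\epsilon)^4)$ simulator queries. One algorithm attains both bounds, and the expected number of classifiers it trains is linear rather than quadratic in $m$.

The upper bounds follow from a Hellinger-type oracle inequality that allows misspecification and applies to whole trajectories. For horizon $H$ and $K$ possible responses, selecting a model with trajectory error $\epsilon$ takes $\Theta(\log(m/\delta)/\epsilon^2)$ real trajectories and $\Theta(mKH^2\log(1/\delta)/\epsilon^4)$ queries. This saves a factor of at least $H^2$ in each resource, and the real-data requirement no longer depends on the horizon. Suitable discriminator classes extend the upper bounds to large response spaces.

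## 1 Introduction

Planning from an observed history in a partially observable simulator requires drawing the latent state from its posterior. In practice one has several approximate samplers for this posterior, none with a computable density. Jiang (2025) reduced the choice among them to conditional distribution selection. The main result of that paper (Theorem 1 there) analyzes a Scheffé tournament that trains one classifier for every pair of candidates at every observed context.

That theorem needs an exactly correct candidate and has no accompanying lower bound. It also controls one step at a time in total variation (TV). An $H$-step roll-out therefore needs accuracy $\epsilon/H$ per step, which costs $H^2$ times more real data. Methods that can evaluate likelihoods pay no such factor.

> *Can selection from samples alone use real data as efficiently as likelihood-based selection, and how much simulation does this take?*

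We answer both questions. Section 3 gives an algorithm and an oracle inequality, from which we recover Jiang's guarantee at lower cost. Section 4 derives horizon-free guarantees for trajectories and roll-outs. Section 5 proves matching lower bounds against adaptive algorithms. Table 1 compares the results.

| Setting | Resource | Jiang (2025) | This paper |
|---|---|---|---|
| One step, $\gamma=\alpha\epsilon$ | Real samples $n$ | $\log(m/\delta)/\gamma^2$ | the same (optimal) |
| | Draws per candidate and context | $\log(mn\lvert\mathcal F\rvert/\delta)/\gamma^2$ | $d/\gamma^2$ |
| | Total queries | $m\log(m/\delta)\log(mn\lvert\mathcal F\rvert/\delta)/\gamma^4$ | $md\log(1/\delta)/\gamma^4$ (optimal) |
| | Classifiers trained | $m^2\log(m/\delta)/\gamma^2$ | $m\log(1/\delta)/\gamma^2$ in expectation |
| $H$ steps, $K$ responses | Real trajectories | $H^2\log(m/\delta)/\epsilon^2$ | $\log(m/\delta)/\epsilon^2$ (optimal) |
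| | Total queries | at least $mKH^4\log(m/\delta)/\epsilon^4$ | $mKH^2\log(1/\delta)/\epsilon^4$ (optimal) |

*Table 1: Cost of TV error $\epsilon$ when one candidate is correct, up to constants. Here $d\le\log_2|\mathcal F|$ is the VC dimension of the classifier class $\mathcal F$. The last two rows charge Jiang's theorem for a single application at accuracy $\epsilon/H$.*

## 2 Preliminaries

**Selection Problem.** The context space $\mathcal X$ and response space $\mathcal Y$ are countable. In a real trajectory $(X_1,Y_1,\dots,X_H,Y_H)$, each $X_t$ is drawn from an unknown kernel given the past. Given the past and $X_t$, the response $Y_t$ has law $P^\star_t:=P^\star(\cdot|X_t)$. We observe $n$ independent trajectories and must choose one of $m\ge2$ conditionals $P_1,\dots,P_m$. A *query* $(i,x)$ returns an independent draw from $P_i(\cdot|x)$.

Write $P_{i,t}:=P_i(\cdot|X_t)$. Let $\mathbb P^\star$ be the real trajectory law. Let $\mathbb P_i$ be the law obtained by replacing $P^\star$ with $P_i$ and keeping the context kernels. Unmarked expectations are over a real trajectory and any simulation performed along it. An instance is *realizable* if $P^\star\in\{P_i\}$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and $O(\cdot)$ hides only absolute constants.

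**Belief States.** The case $H=1$ is Jiang's problem. Taking $X$ to be an observable history and $Y$ the latent state gives latent state-based selection. Observation-based selection uses general $H$: a context is a history–action pair, and its response is the next observation.

**Distances.** Let
$$h^2(p,q)=\tfrac12\sum(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\tfrac12\sum\frac{(p-q)^2}{p+q}=\mathbb E_p\Big[\frac{p-q}{p+q}\Big],$$
with $0/0=0$. Then $h^2\le\Delta\le2h^2$ and $\mathrm{TV}\le\sqrt2\,h$.

For a nonnegative random vector $(w_t)_{t\le H}$, define
$$\langle w_t\rangle:=\Big(\mathbb E\min\Big\{1,\sum_t w_t^2\Big\}\Big)^{1/2}.$$
This functional is monotone. It is also subadditive, because $\min\{1,\|\cdot\|_2\}$ and the $L^2$ norm both are.

**Discriminators.** A discriminator $f$ is a possibly randomized map from $\mathcal Y$ to a finite label set, and $pf$ denotes the law of $f(Y)$ when $Y\sim p$. For a class $\mathcal F$, put
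$$h_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}h(pf,qf),\qquad e_N(\mathcal F)=\sup_p\mathbb E\,h_{\mathcal F}^2(\hat p,p),$$
where $\hat p$ is the empirical distribution of $N$ draws from $p$. The function $h_{\mathcal F}$ is a pseudometric, and $h_{\mathcal F}\le h$. For a class of binary functions we also write $\mathrm{TV}_{\mathcal F}(p,q)=\sup_f|p(f=1)-q(f=1)|$.

A *fit* is one call to a deterministic routine that takes two empirical distributions and returns $f\in\mathcal F$ with
$$h(\hat pf,\hat qf)\ge\tfrac12h_{\mathcal F}(\hat p,\hat q).\tag{1}$$

## 3 Selection with Simulated Likelihood Ratios

As in Jiang's method, discriminators are trained separately at each context and only see responses. We use them differently: they compress the response to a label whose likelihood can be estimated by simulation.

**Comparing Two Candidates.** To score candidate $i$ against candidate $k$ on one real trajectory, do the following for each $t$.

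1. Draw a batch of $N$ responses from each of $P_{i,t}$ and $P_{k,t}$, with empirical distributions $\hat p_t$ and $\hat q_t$.
2. Fit $f_t$ to $(\hat p_t,\hat q_t)$, and label the real response by $Z_t=f_t(Y_t)$.

The score of the trajectory is
$$\psi=\frac{A-B}{A+B},\qquad A=\prod_t(\hat p_tf_t)(Z_t),\quad B=\prod_t(\hat q_tf_t)(Z_t).\tag{2}$$
We say that $i$ *beats* $k$ on $n'$ trajectories if the scores of the first $n'$ trajectories have a positive sum. If the sum is negative, $k$ beats $i$, and ties go to the smaller index.

Both orderings of a pair share the same fits and labels. A candidate's batch for a given trajectory and step is drawn when first needed and then reused.

**Choosing among Many Candidates.** Set
$$n_\ell=\big\lceil\epsilon^{-2}\log(48\cdot4^\ell/\delta)\big\rceil,\qquad n=\big\lceil\epsilon^{-2}\log(48m^2/\delta)\big\rceil,\qquad L=\lceil\log_2(3m/\delta)\rceil.$$

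> **Pivot Selection.** Start with $S=[m]$ and $W=\emptyset$.
>
> 1. Let $\ell=\lfloor\log_2(m/|S|)\rfloor$. Draw a uniform pivot $v\in S$ and add it to $W$.
> 2. Replace $S$ by the members of $S\setminus\{v\}$ that beat $v$ on $n_\ell$ trajectories.
> 3. Repeat Steps 1–2 until $S$ is empty or $L$ rounds have been played.
> 4. Compare all pairs in $W$ on $n$ trajectories. Return a pivot $\hat i$ with the most wins.

Every $n_\ell$ used is at most $n$, so $n$ real trajectories suffice.

**Main Guarantee.** We measure the error of candidate $i$ by
$$\rho(i):=\big\langle h_{\mathcal F}(P_t^\star,P_{i,t})\big\rangle.$$
The truncation inside $\langle\cdot\rangle$ has no effect when $H=1$. For every $H$ and $t$, we have $\mathbb E\,h^2_{\mathcal F}(P_t^\star,P_{i,t})\le\rho(i)^2$.

**Theorem 1 (Oracle inequality).** *Let $P^\star$, the candidates and $\mathcal F$ be arbitrary, and suppose $e_N(\mathcal F)\le\epsilon^2/H$. With probability at least $1-\delta$, Pivot Selection satisfies*
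$$\rho(\hat i)\le C_0\Big(\min_i\rho(i)+\epsilon\Big),$$
*where $C_0$ is an absolute constant. It uses $O(\epsilon^{-2}\log(m/\delta))$ real trajectories. It makes $O(mHN\epsilon^{-2}\log(1/\delta))$ queries on every run, and $O(mH\epsilon^{-2}\log(1/\delta))$ fits in expectation.*

The proof is in Appendix A. The products in (2) are not the candidates' likelihoods, since later contexts may depend on information that the labels discard. The proof shows that $A/B$ is nevertheless the exact likelihood ratio of two auxiliary trajectory laws. Simulation noise then acts as misspecification, so it only needs to be small on average. This is why $N$ does not depend on $m$, $n$ or $\delta$.

The next lemma, also proved in Appendix A, supplies the batch size.

**Lemma 2.**

*(a) If $\mathcal F$ is a finite class of deterministic maps with $K$ labels, then $e_N(\mathcal F)\le(\log|\mathcal F|+K)/N$.*

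*(b) Let $\mathcal F$ be a binary class of VC dimension at most $d$, where $d\ge1$. Let $\tilde{\mathcal F}$ consist of its members with the output flipped with probability $1/4$. Then*
$$\tfrac14\mathrm{TV}_{\mathcal F}\le h_{\tilde{\mathcal F}}\le\tfrac12\mathrm{TV}_{\mathcal F},\qquad e_N(\tilde{\mathcal F})=O(d/N).$$
*A fit for $\tilde{\mathcal F}$ takes two calls to empirical risk minimization (ERM) over $\mathcal F$ with 0/1 loss.*

**Consequences for Total Variation.** After rearranging, Jiang's expressivity assumption says that for each $i$ there are $f_x\in\mathcal F$ with
$$\mathbb E\big[P^\star(f_X=1|X)-P_i(f_X=1|X)\big]\ge\alpha\,\mathbb E\,\mathrm{TV}\big(P^\star(\cdot|X),P_i(\cdot|X)\big).\tag{3}$$
The hypotheses of Jiang's theorem therefore imply the case $H=1$ of the following.

**Assumption 1.** The instance is realizable, and $\mathcal F$ is a binary class of VC dimension at most $d$, where $d\ge1$. For some $\alpha\in(0,1]$ and all $i$,
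$$\sum_t\mathbb E\,\mathrm{TV}_{\mathcal F}(P_t^\star,P_{i,t})\ge\alpha\sum_t\mathbb E\,\mathrm{TV}(P_t^\star,P_{i,t}).$$

**Corollary 3.** *Under Assumption 1, we obtain $\sum_t\mathbb E\,\mathrm{TV}(P_t^\star,P_{\hat i,t})\le\epsilon$ with probability at least $1-\delta$, using $n$ real trajectories, batch size $N$ and $T$ queries, where*
$$n=O\Big(\frac{H\log(m/\delta)}{\alpha^2\epsilon^2}\Big),\qquad N=O\Big(\frac{dH^2}{\alpha^2\epsilon^2}\Big),\qquad T=O\Big(\frac{mdH^4\log(1/\delta)}{\alpha^4\epsilon^4}\Big).$$
*The expected number of ERM calls is $O(mH^2\log(1/\delta)/(\alpha\epsilon)^2)$.*

*Proof.* Apply Theorem 1 to $\tilde{\mathcal F}$ at accuracy $\alpha\epsilon/(8C_0\sqrt H)$. Lemma 2(b) gives the stated costs, and realizability gives $\rho(\hat i)\le\alpha\epsilon/(8\sqrt H)$.

For $w\in[0,1]^H$ and $s=\min\{1,\sum_t w_t^2\}$, we have $\sum_t w_t\le\sqrt{Hs}+Hs$. This is Cauchy–Schwarz when $s<1$ and is trivial when $s=1$. Hence
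$$\sum_t\mathbb E\,\mathrm{TV}_{\mathcal F}(P_t^\star,P_{\hat i,t})\le4\sqrt H\rho(\hat i)+4H\rho(\hat i)^2\le\alpha\epsilon.$$
Assumption 1 finishes the proof. ∎

The rates improve quadratically when the witnesses in (3) detect multiplicative errors. This happens, for example, when they flag latent states that the history rules out.

**Corollary 4 (Fast rate).** *Let $H=1$, let the instance be realizable, and let $\mathcal F$ be finite and binary. Suppose (3) holds with witnesses that satisfy, at each $x$,*
$$P_i(f_x=1|x)\le\tfrac12P^\star(f_x=1|x)\quad\text{or}\quad P^\star(f_x=0|x)\le\tfrac12P_i(f_x=0|x).$$
*Then the guarantee of Corollary 3 holds with*
$$n=O\Big(\frac{\log(m/\delta)}{\alpha\epsilon}\Big),\qquad T=O\Big(\frac{m\log(2|\mathcal F|)\log(1/\delta)}{\alpha^2\epsilon^2}\Big).$$

*Proof.* If $a\ge2b\ge0$, then $\frac12(\sqrt a-\sqrt b)^2\ge(a-b)/24$. Applying this to the label in the hypothesis and using (3) gives $\rho(i)^2\ge\frac{\alpha}{24}\mathbb E\,\mathrm{TV}(P_1^\star,P_{i,1})$. Now use Theorem 1 and Lemma 2(a) at accuracy $\sqrt{\alpha\epsilon/24}/C_0$. ∎

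**Related Works.** The closest work after Jiang (2025) is Song et al. (2026), who compare black-box conditional generators under a kernel discrepancy and obtain asymptotic minimax testing rates. Their lower bound already gives the $\epsilon^{-4}$ query cost for two candidates with binary responses. Section 5 uses the same hidden-sign mechanism and establishes the joint dependence on $m,d,\delta,\alpha$ and $H$. Gerber and Polyanskiy (2024) study the trade-off between real and simulated data without contexts. Price et al. (2026) estimate TV between autoregressive models when both can be queried at any prefix, which our real system does not allow.

When densities can be evaluated or compared, unconditional selection achieves optimal approximation factors in near-linear time (Aamand et al., 2026; Kale et al., 2026). Li et al. (2022) treat conditional densities. Hellinger oracle inequalities (Baraud et al., 2017; Compton and Li, 2026) and horizon-free guarantees (Foster, Block and Misra, 2024; Rohatgi et al., 2025) are also known for explicit candidate densities.

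We borrow several tools. The bounded form of the score (2) is the robust test of Suresh (2021). Random pivots were used for hypothesis selection by Acharya et al. (2018). Spending more samples as the candidate set shrinks is the idea behind median elimination (Even-Dar et al., 2006). Quantizing a likelihood ratio on a dyadic scale, as we do next, appears in work on reverse data processing (Pensia et al., 2024).

## 4 Horizon-Free Selection and Roll-Out Guarantees

If the discriminators can express how strongly a response favors one candidate over another, Theorem 1 controls the full Hellinger distance between trajectory laws. Define
$$g_x^{i,k}(y)=\frac{P_i(y|x)-P_k(y|x)}{P_i(y|x)+P_k(y|x)},\qquad J=\lceil\log_2(2\sqrt H/\epsilon)\rceil.$$

**Assumption 2.** One of the following holds, with the indicated complexity $d$.

- (a) $\mathcal Y$ is finite, and $d=|\mathcal Y|$.
- (b) A known finite class $\mathcal G$ contains every $g_x^{i,k}$, and $d=\log|\mathcal G|+J$.
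- (c) A known finite binary class $\mathcal G$ contains every classifier $\mathbb I[g_x^{i,k}>z]$ with $z\in(-1,1)$, and $d=J\log(2|\mathcal G|)$.

Case (b) asks for the Bayes-optimal soft classifiers, and case (c) asks for the Bayes-optimal hard classifiers under all class priors. None of the cases requires realizability.

**Theorem 5.** *Under Assumption 2, $O(\epsilon^{-2}\log(m/\delta))$ real trajectories and $O(mdH^2\epsilon^{-4}\log(1/\delta))$ queries suffice to ensure, with probability at least $1-\delta$,*
$$h(\mathbb P^\star,\mathbb P_{\hat i})\le C_1\Big(\min_ih(\mathbb P^\star,\mathbb P_i)+\epsilon\Big),$$
*where $C_1$ is an absolute constant.*

The proof is in Appendix B.

**Repeated-Reset Roll-Outs.** Consider observation-based selection with data collected by a policy $\pi_b$ and returns in $[0,V_{\max}]$. A candidate is the next-observation model induced by a simulator and a belief-state sampler. Jiang's Repeated-Reset roll-out draws every observation from this model. Let $Q_i(X_t)$ be its expected return under $\pi_b$ from the history–action pair $X_t$, and let $Q^\star(X_t)$ be the true value.

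**Corollary 6.** *On the event of Theorem 5, for all $t$,*
$$\mathbb E\,|Q_{\hat i}(X_t)-Q^\star(X_t)|\le2\sqrt2\,C_1V_{\max}\Big(\min_ih(\mathbb P^\star,\mathbb P_i)+\epsilon\Big).$$

*Proof.* Let $\mathbb M$ follow $\mathbb P^\star$ through $X_t$ and use the kernels of $\mathbb P_{\hat i}$ afterwards. The left side is at most $V_{\max}\mathrm{TV}(\mathbb P^\star,\mathbb M)$. The distance $\mathrm{TV}(\mathbb M,\mathbb P_{\hat i})$ equals the distance between the two prefix laws, so it is at most $\mathrm{TV}(\mathbb P^\star,\mathbb P_{\hat i})$. Thus $\mathrm{TV}(\mathbb P^\star,\mathbb M)\le2\mathrm{TV}(\mathbb P^\star,\mathbb P_{\hat i})\le2\sqrt2\,h(\mathbb P^\star,\mathbb P_{\hat i})$. ∎

For comparison, Corollary 6 of Jiang (2025) multiplies the per-step error by the remaining horizon.

## 5 Lower Bounds

We now allow any randomized algorithm that reads $n$ real trajectories, makes at most $T$ adaptive queries at arbitrary contexts, and returns an index. The context space is $\mathbb N\times[H]$.

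**Theorem 7.** *There is an absolute $c>0$ such that the following holds for all $m,d\ge2$, $H\ge1$, $\alpha\in(0,1]$, $\epsilon\le1/40$ and $\delta\le1/64$.*

*(a) Let $\mathcal F$ be any binary class of VC dimension $d$ on a set $\mathcal Y_0$, acting on $\mathcal Y=\mathcal Y_0\times\mathbb Z$ through the first coordinate. An algorithm that attains the guarantee of Corollary 3 whenever Assumption 1 holds must have*
$$n\ge c\,\frac{H\log(m/\delta)}{\alpha^2\epsilon^2}\qquad\text{and}\qquad T\ge c\,\frac{mdH^4\log(1/\delta)}{\alpha^4\epsilon^4}.$$
*When $\alpha=1$, this also holds with $\mathcal Y=\mathcal Y_0$.*

*(b) Let $|\mathcal Y|=d$. An algorithm that ensures $\mathrm{TV}(\mathbb P^\star,\mathbb P_{\hat i})\le\epsilon$ with probability at least $1-\delta$ on all realizable instances must have*
$$n\ge c\,\frac{\log(m/\delta)}{\epsilon^2}\qquad\text{and}\qquad T\ge c\,\frac{mdH^2\log(1/\delta)}{\epsilon^4}.$$

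*(c) If no candidate is queried more than $T/m$ times, both bounds on $T$ hold with $\log(m/\delta)$ in place of $\log(1/\delta)$.*

The proof is in Appendix C. Each bound holds however large the other resource is. Corollary 3 is therefore optimal in $n$ and $T$ simultaneously, and so is Theorem 5 for finite $\mathcal Y$.

The instances in (a) satisfy Jiang's original condition (3) at every step. Part (c) shows that Jiang's algorithm, which queries all candidates equally often, cannot reach the optimal query bound under any analysis.

## 6 Further Discussions

**Approximation Constants.** Our proof gives $C_0=200^3$, which we have not tried to optimize. We do not know the best constant attainable at the optimal query cost.

**Scope.** The lower bounds concern a fixed query budget and algorithms that return one of the candidates. They leave room for better expected or instance-dependent costs. Our guarantees hold under the data-collecting policy, so evaluating a different policy still raises the coverage issues discussed by Jiang (2025).

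## Appendix A. Proofs for Section 3

### A.1 Two Facts about Hellinger Distance

The first fact is a truncated, two-sided form of Hellinger subadditivity (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). It is in the spirit of the classical Hellinger-process estimates (Jacod and Shiryaev, 2003). We prove the form we need.

**Lemma 8.** *Let $\mathsf R$ and $\mathsf P$ be laws of a finite sequence, generated by kernels $r_t$ and $p_t$. Let $\eta_t=h^2(r_t,p_t)$, a function of the coordinates before $t$, and let $\Phi=\mathbb E_{\mathsf R}\min\{1,\sum_t\eta_t\}$. Then*
$$\Phi/10\le h^2(\mathsf R,\mathsf P)\le6\Phi.$$

*Proof.* Take expectations under $\mathsf R$ and write $h=h(\mathsf R,\mathsf P)$. Let $\Lambda_t$ be the ratio of the $\mathsf P$-probability to the $\mathsf R$-probability of the first $t$ coordinates.

*Lower bound.* We have $\mathbb E[\sqrt{\Lambda_t}\mid\text{past}]=\sqrt{\Lambda_{t-1}}(1-\eta_t)$. Telescoping gives
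$$h^2=\mathbb E\sum_t\sqrt{\Lambda_{t-1}}\,\eta_t.$$
Let $G$ be the event that some prefix $z$ has $\mathsf P(z)<\mathsf R(z)/4$. Summing over minimal such prefixes gives $\mathsf P(G)\le\mathsf R(G)/4$. Hence
$$2h^2\ge\big(\sqrt{\mathsf R(G)}-\sqrt{\mathsf P(G)}\big)^2\ge\mathsf R(G)/4.$$
Outside $G$ we have $\sum_t\eta_t\le2\sum_t\sqrt{\Lambda_{t-1}}\eta_t$. Therefore $\Phi\le\mathsf R(G)+2h^2\le10h^2$.

*Upper bound.* Let $\pi_t=1/(1+\Lambda_t)\in(0,1]$, with final value $\pi_{\rm end}$. Then $\Delta(\mathsf R,\mathsf P)=2\mathbb E[\pi_{\rm end}-\pi_0]$.

Fix a past, and put $\pi=\pi_{t-1}$ and $\mu=\pi r_t+(1-\pi)p_t$. If $\pi=1$, the next increment is zero. Otherwise it equals $\pi(1-\pi)(r_t-p_t)/\mu$, evaluated at coordinate $t$. Since $r_t=\mu+(1-\pi)(r_t-p_t)$,
$$\mathbb E[\pi_t-\pi\mid\text{past}]=\pi(1-\pi)^2\sum\frac{(r_t-p_t)^2}{\mu}\le2\eta_t.$$
The inequality uses $\mu\ge\pi(1-\pi)(\sqrt{r_t}+\sqrt{p_t})^2$, which follows from Cauchy–Schwarz.

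The indicators $I_t=\mathbb I[\sum_{s\le t}\eta_s\le1]$ are nonincreasing, and each is determined by the past. Thus
$$\mathbb E[\pi_{\rm end}-\pi_0]\le\mathbb E\sum_tI_t(\pi_t-\pi_{t-1})+\mathsf R\Big(\sum_t\eta_t>1\Big)\le2\Phi+\Phi.$$
Finally, $h^2\le\Delta(\mathsf R,\mathsf P)\le6\Phi$. ∎

The second fact is the robustness of the test of Suresh (2021), with convenient constants.

**Lemma 9.** *Suppose $h(\mathsf P,\mathsf Q)\ge10\,h(\mathsf R,\mathsf P)$, and let $\psi=(\mathsf P-\mathsf Q)/(\mathsf P+\mathsf Q)$. The sum of $\psi$ over $n'$ independent draws from $\mathsf R$ is nonpositive with probability at most $\exp(-n'h^2(\mathsf P,\mathsf Q)/40)$.*

*Proof.* Let $\Delta=\Delta(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf P}\psi$. We have $|\psi|\le1$, $\|\psi\sqrt{\mathsf P}\|_2\le\sqrt{2\Delta}$ and $\|\sqrt{\mathsf R}-\sqrt{\mathsf P}\|_2\le0.1\sqrt{2\Delta}$. So $\|\psi\sqrt{\mathsf R}\|_2\le1.1\sqrt{2\Delta}$, that is, $\mathbb E_{\mathsf R}\psi^2\le2.42\Delta$. Also,
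$$|\mathbb E_{\mathsf R}\psi-\Delta|\le\|\sqrt{\mathsf R}-\sqrt{\mathsf P}\|_2\,\|\psi(\sqrt{\mathsf R}+\sqrt{\mathsf P})\|_2\le0.42\Delta.$$
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E_{\mathsf R}e^{-\psi/10}\le1-0.058\Delta+0.0242\Delta\le e^{-\Delta/40}.$$
Markov's inequality and $\Delta\ge h^2(\mathsf P,\mathsf Q)$ give the claim. ∎

### A.2 One Comparison

Write $\lambda_i=\rho(i)+\epsilon$.

**Lemma 10.** *Suppose $e_N(\mathcal F)\le\epsilon^2/H$ and $\lambda_k>200\lambda_i$. Then $k$ beats $i$ on $n'$ trajectories with probability at most $e^{-n'\epsilon^2}$.*

*Proof.* Augment a real trajectory with the batches and labels of this comparison. List the variables of step $t$ in the order
$$X_t,\quad(\hat p_t,\hat q_t),\quad Z_t,\quad Y_t.$$
The augmented trajectories are i.i.d.; call their law $\mathsf R$. Factor $\mathsf R$ into conditional kernels in this order, defining the kernels arbitrarily on pasts of probability zero. Given the past and $X_t$, the batches are independent of $Y_t$, and they determine $f_t$. The kernel of $Z_t$ is therefore $P_t^\star f_t$.

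Define $\mathsf P$ by replacing the kernel of every $Z_t$ with $\hat p_tf_t$ and keeping all other kernels. In particular, the kernel of $Y_t$ given $Z_t$ and the earlier variables is unchanged. Define $\mathsf Q$ in the same way using $\hat q_tf_t$.

On the support of $\mathsf R$, the unchanged factors are positive and common to $\mathsf P$ and $\mathsf Q$. They cancel, so the score (2) equals $(\mathsf P-\mathsf Q)/(\mathsf P+\mathsf Q)$.

It remains to check the hypothesis of Lemma 9. Put
$$u_t=h_{\mathcal F}(P_t^\star,\hat p_t),\qquad v_t=h(P_t^\star f_t,\hat q_tf_t).$$
Both $\langle h_{\mathcal F}(\hat p_t,P_{i,t})\rangle$ and $\langle h_{\mathcal F}(\hat q_t,P_{k,t})\rangle$ are at most $\sqrt{He_N(\mathcal F)}\le\epsilon$. In particular, $\langle u_t\rangle\le\lambda_i$. The three laws differ only in their label kernels, so Lemma 8 gives
$$h(\mathsf R,\mathsf P)\le\sqrt6\,\langle u_t\rangle\le2.5\lambda_i,\qquad\langle v_t\rangle\le\sqrt{10}\,h(\mathsf R,\mathsf Q).$$

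By (1) and the triangle inequality,
$$h_{\mathcal F}(P_t^\star,\hat q_t)\le u_t+2h(\hat p_tf_t,\hat q_tf_t)\le3u_t+2v_t.$$
Consequently,
$$\lambda_k\le3\langle u_t\rangle+2\langle v_t\rangle+2\epsilon\le5\lambda_i+7h(\mathsf R,\mathsf Q)\le23\lambda_i+7h(\mathsf P,\mathsf Q).$$
Since $\lambda_k>200\lambda_i$, we get $h(\mathsf P,\mathsf Q)\ge25\lambda_i$. This is at least $10h(\mathsf R,\mathsf P)$ and at least $25\epsilon$. Lemma 9 completes the proof. ∎

### A.3 Proof of Theorem 1

For the analysis, draw all real trajectories, batches and labels in advance, and call them the *data*. The data fix the outcome of every possible comparison and are independent of the randomness used to draw pivots. A round has *level* $\ell$ if $m2^{-\ell-1}<|S|\le m2^{-\ell}$.

**Number of Rounds.** Condition on the data. Every pair has exactly one winner, so a uniform pivot is beaten by $(|S|-1)/2$ members of $S$ on average. Hence $S$ is nonempty after $r$ rounds with probability at most $m2^{-r}$. At $r=L$ this is at most $\delta/3$.

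Starting from the first round with $|S|\le m2^{-\ell}$, the expected sum of the sizes of $S$ is at most $2m2^{-\ell}$. Each level-$\ell$ round contributes more than $m2^{-\ell-1}$ to this sum. So the expected number of level-$\ell$ rounds is at most $4$, whatever the data.

**A Good Pivot Exists.** Let $i^\star$ minimize $\lambda_i$, and define
$$B_\ell=\{k:\lambda_k>200\lambda_{i^\star}\text{ and }k\text{ beats }i^\star\text{ on }n_\ell\text{ trajectories}\}.$$
This set depends only on the data, and Lemma 10 gives $\mathbb E|B_\ell|\le m\delta4^{-\ell}/48$.

Given the data, the probability that some level-$\ell$ pivot lies in $B_\ell$ is at most $4|B_\ell|2^{\ell+1}/m$. Averaging over the data and summing over levels bounds the probability of any such pivot by $\sum_{\ell\ge0}2^{-\ell}\delta/6=\delta/3$.

Suppose no such pivot occurs and $S$ becomes empty. Then $i^\star$ either becomes a pivot or loses to a pivot outside the relevant $B_\ell$. In both cases, some $v\in W$ has $\lambda_v\le200\lambda_{i^\star}$.

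**The Final Round.** Apply Lemma 10 and a union bound over all ordered pairs in $[m]$. With probability at least $1-\delta/48$, whenever $k$ beats $i$ on $n$ trajectories we have $\lambda_k\le200\lambda_i$.

If $\hat i\ne v$, then $\hat i$ either beats $v$ or beats a pivot that beats $v$; otherwise $v$ would have more wins than $\hat i$. Thus $\lambda_{\hat i}\le200^2\lambda_v\le200^3\lambda_{i^\star}$. The three failure probabilities sum to less than $\delta$.

**Queries.** The sets $S$ are nested, so at most $m2^{-\ell}$ candidates ever take part in level-$\ell$ rounds. Since batches are reused, Steps 1–3 make at most
$$HN\sum_{\ell\ge0} m2^{-\ell}n_\ell=O\big(mHN\epsilon^{-2}\log(1/\delta)\big)$$
queries.

Step 4 makes at most $\min\{m,L\}\,nHN$ queries, and $n=O(L/\epsilon^2)$. If $\delta\le1/m$, then $mL=O(m\log(1/\delta))$. Otherwise $L^2=O(\log^2m)=O(m)$. In both cases Step 4 obeys the same bound.

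**Fits.** Steps 1–3 use at most $4H\sum_\ell m2^{-\ell}n_\ell$ fits in expectation. Since $\Pr(|W|>r)\le m2^{-r}$, we have $\mathbb E|W|^2=O(\log^2m)$, so Step 4 uses $O(nH\log^2m)$ fits in expectation. Both quantities are $O(mH\epsilon^{-2}\log(1/\delta))$. ∎

### A.4 Proof of Lemma 2

(a) Let $\hat\mu$ be the empirical distribution of $N$ draws from a law $\mu$ on $K$ points. Agrawal (2020) proves that
$$\mathbb E\,e^{s\,\mathrm{KL}(\hat\mu\|\mu)}\le(1-s/N)^{-(K-1)}\qquad(0\le s<N).$$
Take $s=N/2$ and use $\mathrm{KL}\ge2h^2$. By Jensen's inequality,
$$\exp\big(N\,\mathbb E\,h_{\mathcal F}^2(\hat p,p)\big)\le\sum_{f\in\mathcal F}\mathbb E\,e^{Nh^2(\hat pf,pf)}\le|\mathcal F|\,2^{K-1}.$$
Taking logarithms gives the claim.

(b) For $a,b\in[1/4,3/4]$, both $(\sqrt a+\sqrt b)^2$ and $(\sqrt{1-a}+\sqrt{1-b})^2$ lie in $[1,3]$. Hence
$$(a-b)^2/3\le h^2(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2.$$
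The noisy version $\tilde f$ of $f$ has $p\tilde f=\mathrm{Ber}(1/4+p(f=1)/2)$. So $h(p\tilde f,q\tilde f)$ lies between $1/\sqrt{12}$ and $1/2$ times $|p(f=1)-q(f=1)|$. This proves the comparison of distances.

It also shows that a maximizer of $|\hat p(f=1)-\hat q(f=1)|$ satisfies (1), because $\sqrt3<2$. Such a maximizer is found by running ERM once for each way of assigning labels to the two batches.

Finally, the VC inequality gives $\mathbb E\,\mathrm{TV}_{\mathcal F}(\hat p,p)=O(\sqrt{d/N})$ (Devroye and Lugosi, 2001, Chapters 3–4). Changing one draw changes $\mathrm{TV}_{\mathcal F}(\hat p,p)$ by at most $1/N$, so its variance is at most $1/(2N)$ by the Efron–Stein inequality. Its second moment is therefore $O(d/N)$. ∎

## Appendix B. Proof for Section 4

*Proof of Theorem 5.* We construct a class $\mathcal F$ with $e_N(\mathcal F)=O(d/N)$ such that, whenever $p=P_i(\cdot|x)$ and $q=P_k(\cdot|x)$,
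$$h(p,q)\le3h_{\mathcal F}(p,q)+\epsilon/\sqrt H.\tag{4}$$

In case (a), take the class containing only the identity map. For the other cases, let $\Theta=\{\pm2^{-l}:1\le l\le J\}$ and
$$f_g(y)=\sum_{z\in\Theta}\mathbb I[g(y)>z].$$
In case (b), take $\mathcal F=\{f_g:g\in\mathcal G\}$. In case (c), take all sums of $2J$ members of $\mathcal G$. Both classes have at most $2J+1$ labels and contain $f=f_g$ for $g=(p-q)/(p+q)$. Lemma 2(a) gives $e_N(\mathcal F)=O(d/N)$ in all three cases.

To prove (4) in cases (b) and (c), recall that $\Delta(p,q)=\frac12\sum g^2(p+q)$. On the level set $\{f=J\}$ we have $|g|\le2^{-J}$, so this set contributes at most $4^{-J}$. On any other level set $G$, the function $g$ has constant sign and satisfies $2^{-l}\le|g|\le2^{1-l}$ for some $l$. Therefore
$$\frac{(p(G)-q(G))^2}{p(G)+q(G)}\ge4^{-l}\big(p(G)+q(G)\big)\ge\frac14\sum_Gg^2(p+q).$$
Summing over level sets gives
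$$h^2(p,q)\le\Delta(p,q)\le4\Delta(pf,qf)+4^{-J}\le8h^2(pf,qf)+\epsilon^2/H,$$
which implies (4).

Run Pivot Selection with $N=O(dH/\epsilon^2)$, which has the stated costs. Let $i^\star$ minimize $h(\mathbb P^\star,\mathbb P_i)$. By (4), the triangle inequality and $h_{\mathcal F}\le h$,
$$h(P_t^\star,P_{\hat i,t})\le4h(P_t^\star,P_{i^\star,t})+3h_{\mathcal F}(P_t^\star,P_{\hat i,t})+\epsilon/\sqrt H.$$
Put $s=\langle h(P_t^\star,P_{i^\star,t})\rangle$, so that $\rho(i^\star)\le s$. On the event of Theorem 1,
$$\langle h(P_t^\star,P_{\hat i,t})\rangle\le4s+3C_0(s+\epsilon)+\epsilon.$$
By Lemma 8, the left side is at least $h(\mathbb P^\star,\mathbb P_{\hat i})/\sqrt6$, and $s\le\sqrt{10}\,h(\mathbb P^\star,\mathbb P_{i^\star})$. ∎

## Appendix C. Proof for Section 5

*Proof of Theorem 7.* We use the paired perturbations of Paninski (2008) and a change of measure of the kind used in bandit lower bounds (Mannor and Tsitsiklis, 2004).

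**Construction.** Let $D=\lfloor d/2\rfloor$. For $\sigma\in\{\pm1\}^D$, define
$$\nu_{\theta,\sigma}(j,b)=\frac{1+\theta b\sigma_j}{2D},\qquad(j,b)\in[D]\times\{\pm1\}.$$
The TV distance between two such laws is $\theta$ times the fraction of signs on which they disagree. Identify $[D]\times\{\pm1\}$ with a set shattered by $\mathcal F$ in part (a), and with a subset of $\mathcal Y$ in part (b).

Fix the algorithm, and let $M$ be a large integer. A trajectory draws $U$ uniformly from $[M]$ and has contexts $X_t=(U,t)$. At contexts outside $[M]\times[H]$, all candidates return the same fixed response.

For each candidate $i$ and each $x\in[M]\times[H]$, draw independent uniform sign vectors $\sigma^{i,x}\in\{\pm1\}^D$ and $\zeta^{i,x}\in\{\pm1\}^M$. The first coordinate of a response from $P_i(\cdot|x)$ has law $\nu_{\theta,\sigma^{i,x}}$. In part (a), the response also has an independent second coordinate with law $\nu_{\theta',\zeta^{i,x}}$ on $[M]\times\{\pm1\}$, encoded as a nonzero integer. We choose
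$$\text{(a)}\quad\theta=\frac{10\alpha\epsilon}H,\quad\theta'=\frac\theta2\Big(\frac1\alpha-1\Big);\qquad\qquad\text{(b)}\quad\theta=\frac{20\epsilon}{\sqrt H}.$$
All these parameters are at most $1/2$. If $\alpha=1$, then $\theta'=0$ and the second coordinate can be omitted.

For a pair $i\ne k$ and a step $t$, let $\phi$ and $\phi'$ be the fractions of disagreeing $\sigma$-signs and $\zeta$-signs, averaged over $U$. Call the signs *good* if all these fractions lie in $[1/3,2/3]$. By the law of large numbers, the signs are good with probability tending to one as $M\to\infty$.

**Separation in Part (a).** Fix good signs. Shattering gives $\mathbb E\,\mathrm{TV}_{\mathcal F}(P_{i,t},P_{k,t})=\theta\phi$, with witnesses available in both directions. Since $\phi'\le2\phi$,
$$\max\{\theta\phi,\theta'\phi'\}\le\mathbb E\,\mathrm{TV}(P_{i,t},P_{k,t})\le\theta\phi+\theta'\phi'\le\theta\phi/\alpha.$$
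So Assumption 1 and (3) hold whichever candidate is true. The left side is at least $(\theta+2\theta')/9=\theta/(9\alpha)>\epsilon/H$. Hence only the true index is an acceptable answer.

**Separation in Part (b).** Fix good signs, a pair $i\ne k$, and $U=u$. For the response $(j,b)$ at $x=(u,t)$, set $\xi_t=b(\sigma_j^{i,x}-\sigma_j^{k,x})/2\in\{0,\pm1\}$. Under candidate $i$ these variables are independent, and the mean $\mu_t$ of $\xi_t$ is $\theta$ times the disagreement fraction at $x$. Under candidate $k$, the vector $\xi$ has the law that $-\xi$ has under candidate $i$.

Let $\omega=H^{-1/2}$. Under candidate $i$, the characteristic function of $\xi_t$ at $\omega$ has real part in $[1-\frac1{2H},1]$ and imaginary part $\mu_t\sin\omega$. On $[0,1]$ we have $\sin z\ge0.8z$ and $\frac\pi4z\le\arctan z\le z$. The argument of this characteristic function therefore lies in $[0.6\omega\mu_t,\,2\omega\mu_t]$.

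The product over $t$ has modulus at least $(1-\frac1{2H})^H\ge\frac12$, and its argument is at most $2\theta\sqrt H\le1$. Taking imaginary parts,
$$\mathbb E_{\mathbb P_i}\Big[\sin\Big(\omega\sum_t\xi_t\Big)\,\Big|\,U=u\Big]\ge0.24\,\omega\sum_t\mu_t.$$
Averaged over $u$, this is at least $0.08\,\theta\sqrt H>\epsilon$. The same $[-1,1]$-valued statistic has the opposite mean under $\mathbb P_k$. Hence $\mathrm{TV}(\mathbb P_i,\mathbb P_k)>\epsilon$, and again only the true index is acceptable.

**Removing Collisions.** Let $\mathsf E_i$ be the law of the algorithm's transcript, including its random seed, when the signs are random and $P^\star=P_i$, with two modifications:

- The $n$ real values of $U$ are drawn without replacement.
- All second coordinates are independent uniform noise.

In the original experiment, two real values of $U$ coincide with probability at most $n^2/M$. The indices in $[M]$ of the at most $nH+T$ second coordinates collide with probability at most $(nH+T)^2/M$. Until such a collision, each $\zeta$-sign is used at most once, so the observed bits are independent and fair.

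The modifications therefore change the transcript law by $o(1)$ in TV as $M\to\infty$. For large enough $M$,
$$\mathsf E_i(\hat i\ne i)\le2\delta\qquad\text{for all }i\in[m].\tag{5}$$
Define $\mathsf E_0$ in the same way, except that the real responses are uniform and independent of all signs. Let $T_i$ be the number of queries made to candidate $i$.

**Information in the Real Data.** Reveal all $\sigma$-signs, which can only increase KL divergence. Query answers then have the same conditional law under $\mathsf E_0$ and $\mathsf E_i$. Each real response contributes the divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}((1+\theta)/2)$, which is at most $\theta^2$ in either direction. Thus
$$\max\{\mathrm{KL}(\mathsf E_0\|\mathsf E_i),\mathrm{KL}(\mathsf E_i\|\mathsf E_0)\}\le nH\theta^2.\tag{6}$$

**Information in the Queries.** Now keep the signs hidden. No context occurs twice in the real data, so the real data have the same marginal law under $\mathsf E_0$ and $\mathsf E_i$.

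Given any partial transcript, the likelihood factors over the signs, so they remain independent. Put $\beta=\operatorname{artanh}\theta\le4\theta/3$. Under $\mathsf E_0$, a sign has posterior mean $\tanh(\beta s)$, where $s$ is the sum of the bits $b$ in the query answers that involve it. Under $\mathsf E_i$ the means are the same, with one exception. If the real data contain the response $(j,b)$ at context $x$, then $\sigma_j^{i,x}$ has mean $\tanh(\beta(s+b))$.

The next answer to a query therefore has the same law in both experiments unless candidate $i$ is queried. In that case the two laws differ on at most one pair $\{j\}\times\{\pm1\}$. There they have masses $(1\pm\theta\mu)/(2D)$ and $(1\pm\theta\mu')/(2D)$, with $|\mu|,|\mu'|\le1$ and $|\mu-\mu'|\le\beta$. Their $\chi^2$ divergence, in either direction, is at most
$$\frac{\theta^2\beta^2}{D(1-\theta^2)}\le\frac{3\theta^4}D.$$
Using $\mathrm{KL}\le\chi^2$ and the chain rule,
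$$\mathrm{KL}(\mathsf E_0\|\mathsf E_i)\le\frac{3\theta^4}D\,\mathbb E_{\mathsf E_0}T_i,\qquad\mathrm{KL}(\mathsf E_i\|\mathsf E_0)\le\frac{3\theta^4}D\,\mathbb E_{\mathsf E_i}T_i.\tag{7}$$

**Conclusion.** For any laws $\mathsf P,\mathsf Q$ and event $G$, data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(G)\log(1/\mathsf Q(G))-\log2.$$

At least $m-1$ indices satisfy $\mathsf E_0(\hat i\ne i)\ge1/2$. One of them has $\mathbb E_{\mathsf E_0}T_i\le T/(m-1)\le2T/m$. For this index, (5) and $\delta\le1/64$ give
$$\mathrm{KL}(\mathsf E_0\|\mathsf E_i)\ge\tfrac12\log\frac1{8\delta}\ge\tfrac14\log\frac1\delta.\tag{8}$$
Combining (7) and (8),
$$T\ge\frac{mD\log(1/\delta)}{24\,\theta^4}.$$

Some index $i$ also has $\mathsf E_0(\hat i=i)\le1/m$, and for this index $\mathrm{KL}(\mathsf E_i\|\mathsf E_0)\ge\frac12\log m-\log2$. Suppose $\kappa$ bounds the divergences in both directions for all $i$. By (8), $\kappa\ge\frac14\log(1/\delta)\ge\log2$. It follows that $\log m\le4\kappa$, and so $\kappa\ge\frac18\log(m/\delta)$.

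By (6) we may take $\kappa=nH\theta^2$, which gives
$$n\ge\frac{\log(m/\delta)}{8H\theta^2}.$$
Under the restriction in part (c), (7) allows $\kappa=3\theta^4T/(mD)$, which gives $T\ge mD\log(m/\delta)/(24\theta^4)$. Substituting the two choices of $\theta$ and using $D\ge d/3$ proves all three parts. ∎
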